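\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
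\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bfseries A Dimension-Free Kreiss Theorem for Positive Volterra Networks:\\
Longest Paths and Quenched Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regime-switching linear Volterra equations on networks whose instantaneous coupling is
Metzler and whose memory kernels are entrywise completely monotone. Let $\ell$ be the largest
number of vertices on a simple directed path in the interaction graph of any regime. We prove that
the response to $k$ prescribed residences is, entry by entry, at most $(C\sqrt\ell)^k$ times the
mean response obtained when their durations are replaced by independent exponential times with the
same means. The constant $C$ is absolute: it does not depend on the number of nodes, the
coefficients, or the kernels. For one regime this is a Kreiss theorem, in which the resolvent on
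the positive real axis determines the peak transient amplification up to a factor $C\sqrt\ell$. The
order $\sqrt\ell$ in this Kreiss theorem is optimal on every graph, and no such factor exists if
positivity or complete monotonicity is dropped. We deduce two-sided bounds on the power-law
envelopes of single-residence bursts. The main step is to show that hitting-time densities of a
continuous-time Markov chain, reversible or not, are at most $C\sqrt\ell/t$ when its simple paths
have at most $\ell$ vertices, however many states it has.
\end{abstract}

\medskip
\noindent\textbf{Abbreviated title.} A Kreiss Theorem for Positive Volterra Networks.

%% ============================================================================
\section{Introduction}
%% ============================================================================

\subsection{The equation and the amplification problem}

Let $V$ be a finite set of nodes and $Z(t)$ a piecewise-constant regime signal. We consider
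\begin{equation}\label{eq:master}
\dot u(t)=B_{Z(t)}u(t)+\int_0^t G_{Z(t)}(t-s)\,u(s)\,\dd s,\qquad u(0)=u_0\in\R^V .
\end{equation}
Each $B_z$ is \emph{Metzler}, meaning that its off-diagonal entries are nonnegative, and each entry
of $G_z$ is completely monotone. This class contains the unforced Hawkes--Volterra networks of
Herrera-Mar\'in \cite{HM} when the excitation matrices are nonnegative.

Stable regimes of this kind can amplify a perturbation greatly before damping it. In
\cite{HM,HM2} the resulting bursts are estimated through the logarithmic norm of a Markovian
realization of the memory, under a cone-alignment hypothesis. Two limitations are pointed out in
\cite{HM}: the logarithmic norm changes with the realization, and the alignment has to be assumed.

The equation does have an intrinsic and computable quantity. If a regime with solution matrix
$\Res(t)$ lasts for an exponential time of rate $\xi$, its mean, or \emph{annealed}, response is
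\[
\xi\widehat\Res(\xi)=\xi\big(\xi\id-B-\widehat G(\xi)\big)^{-1},
\]
whenever the mean is finite. We ask how much larger the \emph{quenched} response, for one given
residence time, can be. This is the question answered for matrices by the Kreiss theorem. That
theorem loses a factor proportional to the dimension, and a realization of a fractional kernel has
infinite dimension even for a single node.

\subsection{The gap and the contributions}

We show that for \eqref{eq:master} the dimension can be replaced by the square root of the number
$\ell$ of vertices on a longest simple path of the interaction graph.

\begin{enumerate}[leftmargin=1.6em,itemsep=4pt]
\item \textbf{Quenched versus annealed response} (Theorem~\ref{thm:main}). The response to $k$
prescribed residences is entrywise at most $(C\sqrt\ell)^k$ times the mean response to independent
exponential residences with the same means. Memory is carried across the switches. No stability,
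commutation, or symmetry is assumed.

\item \textbf{A dimension-free Kreiss theorem} (Corollary~\ref{cor:kreiss}). For one regime whose
Laplace transform converges for $\xi>0$,
\[
\sup_{\xi>0}\norm{\xi\widehat\Res(\xi)}\le\sup_{t\ge0}\norm{\Res(t)}
\le C\sqrt\ell\,\sup_{\xi>0}\norm{\xi\widehat\Res(\xi)}
\]
in every norm that is monotone on nonnegative matrices. This gives two-sided bounds on the
power-law envelopes of the single-residence burst law for nonnegative initial data, with no cone
hypothesis and no choice of realization (Corollary~\ref{cor:burst}).

\item \textbf{Hitting times} (Corollary~\ref{cor:hitting}). If the simple paths of a countable
continuous-time Markov chain have at most $\ell$ vertices, its hitting-time densities are at most
$C\sqrt\ell/t$. The same bound holds for the point probabilities of hitting times of lazy
discrete-time chains.

\item \textbf{Optimality} (Section~\ref{sec:sharp}). On every graph the best factor in the Kreiss
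theorem lies between $\sqrt\ell$ and $C\sqrt\ell$. On every undirected graph the order $\ell^{k/2}$
is needed for $k$ residences. Without positivity, or without complete monotonicity, no finite
factor exists even on four nodes.
\end{enumerate}

For example, if every edge of a network meets one of $m$ hubs, then $\ell\le2m+1$, whatever the
number of peripheral nodes. On a balanced binary tree with $n$ nodes the factor has order
$\sqrt{\log n}$.

\subsection{Relation to earlier work}

First, the classical Kreiss theorem \cite{Kreiss}, in the form due to LeVeque, Trefethen, and
Spijker \cite{LT,Spijker}, bounds $\sup_t\norm{e^{tA}}$ by $en$ times the complex Kreiss constant
of an $n\times n$ matrix; see \cite{TE}. Kosti\'c, Mangi, and Uzelac Buji\v{s}i\'c \cite{KMU}
recently proved a version for fractional Cauchy problems, again with a factor linear in a finite
dimension, and suggested other Volterra kernels as a next step. These results allow signs, and ours
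does not. The idea that the graph of a nonnegative matrix can replace its size goes back at least
to the eigenvalue bounds of Kellogg and Stephens \cite{KS}.

Second, Aldous and Shepp \cite{AS} proved that the absorption time of an $n$-state continuous-time
chain has coefficient of variation at least $n^{-1/2}$, and O'Cinneide \cite{OC} strengthened this
to a convex ordering. Such statements do not exclude tall narrow peaks of the density $f$. The
steepest-increase theorem of Yao \cite{Yao} gives $tf(t)\le n$. The closest work is that of Norris,
Peres, and Zhai \cite{NPZ}. In discrete time they bound the probability of a first visit at time
$t$ by $n/t$, and by $\sqrt{2n}/t$ for reversible chains with $t\ge4n+4$. For reversible chains
with nonnegative spectrum, their proof gives a bound in terms of the length of the loop-erased
path, because the time spent in the loops at each vertex is then a mixture of geometric variables.
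Without reversibility the erased loops can be sharply timed, nested, and numerous. Our task is to
control them without counting states.

Third, several tools are borrowed. We start from the loop-erasure decomposition used in \cite{NPZ}.
Lemma~\ref{lem:antichain} adapts Lubell's chain-counting proof \cite{Lubell} of Sperner's theorem,
and we use it as Erd\H{o}s used that theorem in the Littlewood--Offord problem \cite{Erdos}.
Cutting a weighted tree from the leaves upward is a standard device in tree partitioning; compare
\cite{KM}. Applying Cauchy--Schwarz to martingale jumps along a short path, as in
Lemma~\ref{lem:regular}, is an idea from \cite{AS}.

\subsection{Notation and outline}

Inequalities between matrices are entrywise. The letters $C$ and $c$ denote positive absolute
constants that may change from line to line. We write $\widehat f$ for the Laplace transform and
$\Gamma_M$ for a gamma variable of shape $M$ and rate one. Section~\ref{sec:setting} reduces
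\eqref{eq:master} to Metzler matrices. Section~\ref{sec:cascade} represents absorption times by
branching processes, and Section~\ref{sec:window} proves the main estimate for those processes.
Section~\ref{sec:main} derives the amplification theorems, Section~\ref{sec:sharp} proves
optimality, and Section~\ref{sec:discussion} discusses what remains open.

%% ============================================================================
\section{Functional setting}\label{sec:setting}
%% ============================================================================

\subsection{Positive networks and their responses}

\begin{assumption}[Standing assumptions]\label{ass:standing}
The set $V$ is finite. For every regime $z$, the matrix $B_z$ is Metzler, and every entry of $G_z$
is completely monotone on $(0,\infty)$ and integrable near $0$. Zero entries are allowed.
\end{assumption}

The \emph{interaction graph} $D_z$ has an arc $j\to i$, for $i\ne j$, when $(B_z)_{ij}\neq0$ or
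$(G_z)_{ij}\not\equiv0$. For a directed graph $D$, let $\ell(D)$ be the largest number of vertices
on a directed path without repeated vertices. Put $\ell_z=\ell(D_z)$. For a matrix $A$, define
$\ell(A)$ in the same way from its nonzero off-diagonal entries.

Fix regimes $z_1,\dots,z_k$ and let $Z$ spend successive times $t_1,\dots,t_k>0$ in them. Choose
$\eta\geq0$ with $B_{z_j}+\eta\id\ge0$ for all $j$. Then \eqref{eq:master} is equivalent to
\begin{equation}\label{eq:picard}
u(t)=e^{-\eta t}u_0+\int_0^te^{-\eta(t-s)}\Big[(B_{Z(s)}+\eta\id)u(s)
+\int_0^sG_{Z(s)}(s-r)u(r)\,\dd r\Big]\dd s .
\end{equation}
Since the kernels are locally integrable, the Picard series converges locally uniformly to the
unique solution. Its terms are nonnegative matrices applied to $u_0$, and they increase with the
kernels. Define the quenched and annealed responses by
\[
u(t_1+\dots+t_k)=\Res(t_1,\dots,t_k)\,u_0,\qquad
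\overline\Res(t_1,\dots,t_k)=\E\,\Res(t_1E_1,\dots,t_kE_k),
\]
where the $E_j$ are independent exponential variables of mean one. Entries of $\overline\Res$ may
be infinite.

\begin{remark}[The model of \cite{HM}]
That model has a state layer coupled by a graph Laplacian and an intensity layer driven by both
layers through $g_z(t)A_z$. It satisfies Assumption~\ref{ass:standing} when $A_z\ge0$. If the
off-diagonal entries of $A_z$ are supported on the edges of the underlying graph $D$, then
$\ell_z\le2\ell(D)$, since a path changes layer at most once.
\end{remark}

\subsection{Markovian lifts}

A lift increases the dimension without bound, but it only doubles the length of paths.

\begin{lemma}[Monotone lifts]\label{lem:lift}
There are finite sets $V_m\supset V$ and Metzler matrices $A^{(m)}_z$ indexed by $V_m$, with
$\ell(A_z^{(m)})\le2\ell_z+1$, such that for all $t_1,\dots,t_k>0$ the $V\times V$ block of
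\[
\exp\big(t_kA^{(m)}_{z_k}\big)\cdots\exp\big(t_1A^{(m)}_{z_1}\big)
\]
increases to $\Res(t_1,\dots,t_k)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
By Bernstein's theorem, each kernel entry is $\int_{[0,\infty)}e^{-rt}\mu(\dd r)$ for a locally
finite measure $\mu\ge0$. Restrict $\mu$ to $[0,m]$ and round $r$ up to a multiple of $2^{-m}$.
This gives finite sums $\sum_r a^z_{ij,r}e^{-rt}$ with nonnegative coefficients, which increase to
$(G_z)_{ij}(t)$. The corresponding responses increase to $\Res$, by monotone convergence in the
Picard series.

For these kernels \eqref{eq:master} is equivalent to the Metzler system
\[
\dot u_i=\sum_j(B_{Z(t)})_{ij}u_j+\sum_{j,r}a^{Z(t)}_{ij,r}\,y_{j,r},\qquad
\dot y_{j,r}=u_j-r\,y_{j,r},\qquad y_{j,r}(0)=0 .
\]
On a simple path of its graph in regime $z$, no two auxiliary vertices are consecutive, and the
vertices in $V$ form a simple path of $D_z$. The path therefore has at most $2\ell_z+1$ vertices.
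\end{proof}

%% ============================================================================
\section{From Markov chains to branching cascades}\label{sec:cascade}
%% ============================================================================

All subordinators $S$ below start at $0$ and have a drift $d\ge0$ and a finite jump measure $\mu$.
The exponent is $\psi(\xi)=d\xi+\int(1-e^{-\xi s})\mu(\dd s)$. For an independent $\Gamma_M$, the
variable $S(\Gamma_M)$ has Laplace transform $(1+\psi)^{-M}$. The sum of independent gamma
variables of rate one is independent of their proportions. Hence
\begin{equation}\label{eq:dirichlet}
\prod_i(1+\psi_i)^{-M_i}=\E\Big(1+\sum_i\pi_i\psi_i\Big)^{-\sum_iM_i},
\qquad \pi\sim\operatorname{Dirichlet}\big((M_i)_i\big).
\end{equation}

\begin{definition}[Cascade]
Fix an integer $L\ge1$. A \emph{cascade of order $L$} is a random rooted tree of the following
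kind. Vertices have types in a standard Borel space, and the type of the root may be random. A type
$\alpha$ specifies a number $d_\alpha\ge0$ and a finite measure $\Lambda_\alpha$ on types. A vertex
$v$ of type $\alpha$ receives two independent copies $\Gamma^{\rm r}_v,\Gamma^{\rm b}_v$ of
$\Gamma_L$, its \emph{red} and \emph{blue lifetimes}. Given these, the types of its red and blue
children form independent Poisson processes with intensities $\Gamma^{\rm r}_v\Lambda_\alpha$ and
$\Gamma^{\rm b}_v\Lambda_\alpha$. Children reproduce independently. The number of generations must
be bounded by a constant, so the tree is finite almost surely. Writing $d_v=d_\alpha$, the
\emph{weight} of the cascade is
\[
T=\sum_v d_v(\Gamma^{\rm r}_v+\Gamma^{\rm b}_v).
\]
\end{definition}

A \emph{transient generator} is an invertible Metzler matrix with nonpositive row sums. It
generates a finite Markov chain that is killed almost surely. Its principal submatrices are again
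transient generators.

\begin{proposition}[Cascade representation]\label{prop:cascade}
Let $Q$ be a transient generator with $\ell(Q)\le L$, and let $p,q$ be nonnegative vectors. Then
the measure $p^\top e^{tQ}q\,\dd t$ is a finite nonnegative multiple of the law of the weight of a
cascade of order $L$.
\end{proposition}

\begin{proof}
We use induction on the number of states; the empty matrix gives the zero measure. For a set $U$ of
states, let $Q^U$ be the principal submatrix and $F^U(\xi)=(\xi\id-Q^U)^{-1}$. For distinct
$x,y\in U$, block inversion gives
\[
F^U_{xy}=F^U_{xx}\sum_{i\in U\setminus x}Q_{xi}F^{U\setminus x}_{iy},\qquad
\frac1{F^U_{xx}}=\xi-Q_{xx}-\sum_{i,j\in U\setminus x}Q_{xi}F^{U\setminus x}_{ij}Q_{jx}.
\]
By the second identity, $F^U_{xx}(\xi)=d/(1+\psi(\xi))$, where $d=F^U_{xx}(0)>0$ and $\psi$ is the
exponent with drift $d$ and jump measure
\[
d\sum_{i,j\in U\setminus x}Q_{xi}\big(e^{sQ^{U\setminus x}}\big)_{ij}Q_{jx}\,\dd s .
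\]
By induction this jump measure is a finite multiple of a cascade law of order $L$.

Iterating the first identity expands $p^\top(\xi\id-Q)^{-1}q$ as a finite sum over simple paths.
Each term is a nonnegative multiple of $\prod_{i=1}^m(1+\psi_i)^{-1}$, with $m\le L$ and each
$\psi_i$ of the form just described. Set $\psi_i=0$ for $m<i\le2L$ and apply \eqref{eq:dirichlet}
with all $M_i=1$. The product becomes a mixture of transforms $(1+\sum_i\pi_i\psi_i)^{-2L}$.

Introduce a new root whose type records the path and $\pi$. Give it the drift of
$\sum_i\pi_i\psi_i$, and let its children start the cascades that represent the jump measure of
$\sum_i\pi_i\psi_i$. Its total lifetime has law $\Gamma_{2L}$, so its weight has the required
transform. Finally, mix over the type of the root.
\end{proof}

%% ============================================================================
\section{An anticoncentration theorem for cascades}\label{sec:window}
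%% ============================================================================

The proof combines two sources of randomness. As motivation, suppose a cascade of weight about one
consists of $m$ comparable pieces. Their lifetimes spread the weight over a window of width about
$(Lm)^{-1/2}$. Their random number makes any one such window have probability about $m^{-1/2}$ at
most. The ratio is $\sqrt L$, whatever the value of $m$. We prove one lemma for each effect and
then construct pieces to which both apply.

\subsection{An antichain inequality for Poisson trees}

In a \emph{Poisson tree}, the type of each vertex determines a nonnegative weight and a finite
measure, and the types of its children form a Poisson process with that measure as intensity. The
number of generations is bounded. Let $T$ be the total weight. The root is born at time $0$, and
each vertex of generation $g\ge1$ receives an independent uniform birth time in $(g-1,g)$. Call a
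vertex \emph{early} if the weight born up to and including it is at most $3$.

\begin{lemma}[Antichain inequality]\label{lem:antichain}
Let $\cB$ be a measurable set of types of weight greater than $s>0$. Let $N$ count the nonroot
vertices with type in $\cB$, and let $N^\circ$ count the early ones among them. For every interval
$J$ of length at most $s$ and every integer $m\ge1$,
\begin{align}
\Prob(T\in J,\ N\ge m)&\le m^{-1/2},\label{eq:lym}\\
\Prob(T\in J,\ T\le3,\ N\ge2m)&\le m^{-3/2}\,\E N^\circ.\label{eq:lymlocal}
\end{align}
\end{lemma}

\begin{proof}
Let $\Prob_p$ be the law obtained by multiplying all offspring intensities on $\cB$ by $p>0$. Let
$\Theta$ be the sum, over all vertices, of the original offspring intensity of $\cB$. The Poisson
likelihood ratio, applied generation by generation, is
$\dd\Prob_p/\dd\Prob=p^Ne^{-(p-1)\Theta}$.

Fix $p_0$ and sample a tree from $\Prob_{p_0}$. Give its nonroot $\cB$-vertices independent uniform
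labels in $[0,p_0]$. Delete those with label above $p$, together with their descendants. The
resulting tree $\omega_p$ has law $\Prob_p$; write $T_p$ for its weight. Call a labelled vertex $v$
successful if the event $\{v\in\omega_p,\ T_p\in J\}$ occurs when $p$ equals the label of $v$.
Almost surely at most one vertex is successful, because the arrival of a second one raises $T_p$ by
more than $s$.

The event $\{v\in\omega_p,\ T_p\in J\}$ involves the label of $v$ only through the requirement that
it be at most $p$. So, given the unlabelled tree, $v$ is successful with probability
$\int_0^{p_0}\Prob(v\in\omega_p,\,T_p\in J\mid\omega_{p_0})\,\dd p/p$. Sum over $v$, take
expectations, and let $p_0\to\infty$:
\[
1\ge\int_0^\infty\E_p\big[N\one_{\{T\in J\}}\big]\frac{\dd p}{p}
=\E\Big[\one_{\{T\in J,\,N\ge1\}}\frac{N!\,e^{\Theta}}{\Theta^N}\Big].
\]
Since $N!\,e^\Theta\Theta^{-N}\ge N!\,e^NN^{-N}\ge\sqrt N$, this proves \eqref{eq:lym}.

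For \eqref{eq:lymlocal}, stop at the birth of the $m$th nonroot $\cB$-vertex. On the event in
question this vertex exists and is early, which has probability
$\Prob(N^\circ\ge m)\le\E N^\circ/m$. By the strong Markov property of Poisson processes, the
unborn children of the vertices already born form, given the past, a Poisson process of finite
intensity, and they start independent trees. Merge all vertices already born into one root carrying
their total weight. The result is a Poisson tree, which must contain at least $m$ further
$\cB$-vertices. Apply \eqref{eq:lym} to it conditionally.
\end{proof}

\subsection{Smoothing by a gamma lifetime}

Put $\chi(x)=(1+|x|)^{-2}$.

\begin{lemma}[Local smoothing]\label{lem:smooth}
Let $S$ be a subordinator with jumps at most $h$ and $\theta=\E S(1)>0$. Let $Y=S(\Gamma_M)$ for an
integer $M\ge1$. For all $y\in\R$ and $w\ge h$,
\[
\Prob(y\le Y\le y+h)\le Ch\Big(\frac1w+\frac1{\theta\sqrt M}\Big)\,\E\,\chi\Big(\frac{Y-y}{w}\Big).
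\]
\end{lemma}

\begin{proof}
Put $\delta=\min\{w/\theta,\sqrt M\}$. We claim that every bounded interval $J\subset[0,\infty)$ of
length at least $\delta$ satisfies
\begin{equation}\label{eq:occupation}
\int_J\Prob(y\le S(t)\le y+h)\,\dd t
\le\frac{Ch}{\theta\delta}\int_J\E\,\chi\Big(\frac{S(t)-y}{w}\Big)\dd t .
\end{equation}
By subdivision we may assume $\delta\le|J|\le2\delta$. Condition on the value $x$ of $S$ at the
left end of $J$. The increment of $S$ over $J$ has mean at most $2w$ and second moment at most
$4w^2+2wh\le6w^2$. Hence $S$ visits $[y,y+h]$ during $J$ with probability at most
$C\chi((x-y)/w)$. After entering, it stays for a mean time at most $2h/\theta$: this is Wald's
identity, since its increment is at most $2h$ when it first exceeds $h$. So the conditional left
side of \eqref{eq:occupation} is at most $Ch\theta^{-1}\chi((x-y)/w)$.

With probability at least $1/2$ the increment over $J$ is at most $4w$. The conditional integral on
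the right is therefore at least $\delta\chi((x-y)/w)/50$. This proves \eqref{eq:occupation}.

Let $\gamma$ be the density of $\Gamma_M$ and $\gamma_*$ its maximum. The density is unimodal and
is at least $\gamma_*/e$ on $[M-1,\,M-1+\sqrt M]$. This is clear for $M=1$, and follows from
$\log(1+x)\ge x-x^2/2$ for $M\ge2$. Thus every nonempty superlevel set of
$\widetilde\gamma=\min\{\gamma,\gamma_*/e\}$ is an interval of length at least $\delta$. Integrate
\eqref{eq:occupation} over these sets and use $\widetilde\gamma\le\gamma\le e\widetilde\gamma$.
\end{proof}

\subsection{Block decomposition}

Fix a cascade of order $L$ and put $h=1/L$. Working from the leaves to the root, define
\[
r_v=d_v\Gamma^{\rm r}_v+\sum_{\text{uncut red children }v'}W_{v'},\qquad
b_v=d_v\Gamma^{\rm b}_v+\sum_{\text{uncut blue children }v'}W_{v'},\qquad W_v=r_v+b_v,
\]
and call $v$ \emph{cut} if $W_v>h$. Deleting the edge above each cut vertex splits the tree into
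\emph{blocks}. Their top vertices, the \emph{heads}, are the root and the cut vertices. The block
with head $v$ has weight $W_v$. Let $N$ be the number of blocks.

Call $v$ \emph{firm} if $r_v>h$; a firm vertex is cut. A subtree, meaning a vertex with all its
descendants, is \emph{dust} if it has no cut vertex. Equivalently, its weight is at most $h$.
Define
\[
Y_v=d_v\Gamma^{\rm b}_v+\text{the total weight of the blue child subtrees of $v$ that are dust},
\]
and let $j_v$ be the number of blue child subtrees of $v$ that are not dust. Then
\begin{equation}\label{eq:defect}
0\le\sum_{\text{heads }v}(b_v-Y_v)\le Nh .
\end{equation}
Indeed, each contribution is a term $W_{v'}\le h$, where $v'$ is an uncut child of a head and has a
cut descendant. Choosing a nearest cut descendant maps these vertices $v'$ injectively to heads.

The \emph{reduced tree} is obtained by erasing, at every firm vertex, the blue lifetime and the
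blue child subtrees that are dust. Let $\cF$ be the $\sigma$-field it generates.

\begin{lemma}[Two descriptions of a cascade]\label{lem:blocks}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The blocks form a Poisson tree of total weight $T$. The type of a block is the block itself,
with all its types, colors, and lifetimes.
\item The firm vertices, their numbers $r_v$ and $j_v$, and $T-\sum_{v\text{ firm}}Y_v$ are
$\cF$-measurable. Given $\cF$, the variables $Y_v$ at firm vertices are independent, and $Y_v$ has
the law of $S_v(\Gamma_{L+j_v})$ for a subordinator $S_v$ with jumps at most $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_\alpha$ be the finite measure on trees obtained by starting a cascade from a type
distributed according to $\Lambda_\alpha$, and write $\nu_v=\nu_\alpha$ if $v$ has type $\alpha$.
Given the lifetimes of $v$, its red and blue child subtrees are independent Poisson processes with
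intensities $\Gamma^{\rm r}_v\nu_v$ and $\Gamma^{\rm b}_v\nu_v$.

(i) Call the root block of a tree its core, and let $\nu_v^{\rm cut}$ be the restriction of $\nu_v$
to trees with a cut root. We claim that, given the core, the subtrees hanging from it form a
Poisson process with intensity
\[
\sum_{v\in\text{core}}(\Gamma^{\rm r}_v+\Gamma^{\rm b}_v)\,\nu_v^{\rm cut}.
\]
Use induction on the bound for the number of generations. Given the lifetimes of the root, the
subtrees at its cut children and at its uncut children are independent Poisson processes. The first
gives the root's term in the sum. Whether a child is cut depends only on its own core. So, given
the cores of the uncut children, the induction hypothesis applies to each of them independently.
Superposition proves the claim.

For the same reason, conditioning a hanging subtree to have a cut root does not change its law
given its core. The claim thus applies again to each hanging subtree, which proves (i).

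(ii) Induction from the leaves shows that the reduced tree determines, for each of its vertices,
the number $r_v$, whether $v$ is cut, and $W_v$ if $v$ is uncut. The reason is that a firm vertex
is cut whatever its blue data, while nothing is erased at any other vertex. Erased subtrees contain
no firm vertices. The measurability statements follow.

For the conditional law, use induction on the number of generations again. Given the lifetimes of
the root and its reduced child subtrees, the data erased inside those subtrees are independent and
have the stated laws. If the root is not firm, there is nothing more to prove.

Suppose the root $v$ is firm; this event depends only on its type and red data. Let $\beta$ be the
$\nu_v$-mass of the trees that are not dust. Given $\Gamma^{\rm b}_v$, the blue subtrees that are
not dust form a Poisson process with mean size $\beta\Gamma^{\rm b}_v$, independent of the blue
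dust. By Bayes' formula, the conditional law of $\Gamma^{\rm b}_v$, given these subtrees and the
red data, is that of $\Gamma_{L+j_v}/(1+\beta)$. Hence $Y_v$ has the stated law, where $S_v$ has
drift $d_v/(1+\beta)$ and its jump measure is $(1+\beta)^{-1}$ times the intensity of dust weights
under $\nu_v$.
\end{proof}

\subsection{The window estimate}

\begin{theorem}[Anticoncentration]\label{thm:window}
The weight of every cascade of order $L$ satisfies
\[
\Prob\big(1\le T\le1+L^{-1}\big)\le C\,L^{-1/2}.
\]
\end{theorem}

\begin{proof}
Put $I=[1,1+h]$, $\varepsilon=1/1200$, and $a=1/50$. We may assume $L\ge2400$.

\emph{Step 1: many blocks.} Every nonroot block has weight greater than $h$. If $Nh>\varepsilon$,
there are at least $\varepsilon L/2$ nonroot blocks. By Lemma~\ref{lem:blocks}(i) and
\eqref{eq:lym},
\[
\Prob(T\in I,\ Nh>\varepsilon)\le C\sqrt h .
\]

\emph{Step 2: both colors carry weight.} Condition on the uncolored cascade, which records only the
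total lifetime of each vertex. It determines $T$, the blocks, and their weights. The red fraction
$\pi$ of the lifetime of a head $v$ has law $\operatorname{Beta}(L,L)$. Given $\pi$, the children
of $v$ are red independently with probability $\pi$. Therefore
\[
\E[r_vb_v\mid\text{uncolored cascade}]
=\E[\pi(1-\pi)]\Big(W_v^2-\sum_{\text{uncut children }v'}W_{v'}^2\Big)\ge\frac{W_v(W_v-h)}6 .
\]
Let $U=\sum_{\text{heads}}\min\{r_v,b_v\}$. Since $W_v\min\{r_v,b_v\}\ge r_vb_v$, the conditional
mean of $U$ is at least $(T-Nh)/6$. On $\{T\in I,\ Nh\le\varepsilon\}$ this is at least $1/12$,
while $U\le T/2\le1$. It follows that
\begin{equation}\label{eq:balance}
\Prob(T\in I,\ Nh\le\varepsilon)\le24\,\Prob\big(T\in I,\ Nh\le\varepsilon,\ U\ge\tfrac1{24}\big).
\end{equation}
A head that is not firm contributes at most $h$ to $U$. So on the last event, \eqref{eq:defect}
gives
\begin{equation}\label{eq:firmweight}
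\sum_{v\text{ firm}}\min\{r_v,Y_v\}\ge\tfrac1{24}-2\varepsilon=2a .
\end{equation}

\emph{Step 3: choice of scales.} For $s\in\{h,2h,4h,\dots\}$, let $\cB_s$ be the set of blocks
whose head satisfies $s<r_v\le2s$. Let $N_s$ count the blocks of the cascade in $\cB_s$, including
the root block if it qualifies. Call $(s,\rho)$ admissible if $\rho\in\{1,2,4,\dots\}$,
$\rho h\le s$, and $\rho s\le2$. There are $O(\log^2L)$ admissible pairs. Define
\[
n_{s,\rho}=\frac{a}{26\,s\,\rho^{1/4}},\qquad
\cE_{s,\rho}=\{N_s\ge n_{s,\rho}\}\cap\Big\{\sum_{v:\,r_v>\rho s}Y_v\ge a\Big\}.
\]
We claim that $T\le2$ and \eqref{eq:firmweight} imply $\cE_{s,\rho}$ for some admissible pair.

Let $s_0$ be the smallest scale such that the firm vertices with $r_v\le2s_0$ contribute at least
$a$ to \eqref{eq:firmweight}. Then
\[
\sum_{s\le s_0}sN_s\ge a/2,\qquad \sum_{v:\,r_v>s_0}Y_v\ge a,\qquad s_0\le2 .
\]
For $s\le s_0$ put $\rho(s)=\min\{s_0/s,\,s/h\}$, so that $(s,\rho(s))$ is admissible. We have
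$\sum_{s\le s_0}\rho(s)^{-1/4}\le2/(1-2^{-1/4})<13$. Hence $N_s\ge n_{s,\rho(s)}$ for some
$s\le s_0$. Since $\rho(s)s\le s_0$, the claim follows. By \eqref{eq:balance}, it remains to show
that
\begin{equation}\label{eq:goal}
\sum_{(s,\rho)\text{ admissible}}\Prob(T\in I,\ \cE_{s,\rho})\le C\sqrt h .
\end{equation}

\emph{Step 4: smoothing.} Fix an admissible pair. Put $n=n_{s,\rho}$ and $w=\sqrt{\rho sh}$, so
that $h\le w\le s$ and $w\le1$. Let
\[
Y=\sum_{v:\,r_v>\rho s}Y_v,\qquad M=\sum_{v:\,r_v>\rho s}(L+j_v).
\]
On $\{T\in I\}\cap\cE_{s,\rho}$ these sums have between $1$ and $2/(\rho s)$ terms, and
$j_v\le T/h\le2L$. We may therefore restrict to the $\cF$-measurable event
\[
\{N_s\ge n\}\cap\{L\le M\le6/w^2\}.
\]

Condition on $\cF$ and on the variables $Y_v$ at the other firm vertices. Then $T-Y$ is fixed. By
Lemma~\ref{lem:blocks}(ii) and \eqref{eq:dirichlet}, the law of $Y$ is a mixture of laws
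$S(\Gamma_M)$, where $S$ has jumps at most $h$. Consider one component, and put $\theta=\E S(1)$.

If $\theta M\le a/2$, the variance of $Y$ is at most $M(h\theta+\theta^2)\le Ch$, so
$\Prob(Y\ge a)\le Ch$ by Chebyshev's inequality. If $\theta M>a/2$, then $\theta\sqrt M\ge cw$, and
Lemma~\ref{lem:smooth} bounds the probability of $T\in I$ by $C(h/w)\,\E\chi((T-1)/w)$. Now average
over the components and the conditioning. Since $\chi((T-1)/w)\le w^2$ when $T>3$, we obtain
\begin{equation}\label{eq:smoothed}
\Prob(T\in I,\ \cE_{s,\rho})\le Ch+\frac{Ch}{w}\,
\E\Big[\chi\Big(\frac{T-1}{w}\Big);\ T\le3,\ N_s\ge n\Big].
\end{equation}

\emph{Step 5: summation.} The terms $Ch$ in \eqref{eq:smoothed} sum to
$O(h\log^2L)=O(\sqrt h)$.

If $n<5$, then $s\rho^{1/4}\ge c$. Together with $\rho s\le2$, this bounds $\rho$ from above and
$s$ from below by absolute constants. There are boundedly many such pairs, and each has
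$h/w\le C\sqrt h$.

If $n\ge5$, put $m=\lfloor(n-1)/2\rfloor\ge n/5$. When $N_s\ge n$ there are at least $2m$ nonroot
blocks in $\cB_s$, and all blocks in $\cB_s$ have weight greater than $s$. Cover the line by
intervals of length $w\le s$, and apply \eqref{eq:lymlocal} to the tree of blocks on each interval.
The suprema of $\chi((\cdot-1)/w)$ over these intervals have a bounded sum. So the last term in
\eqref{eq:smoothed} is at most
\[
\frac{Ch}{w}\,n^{-3/2}\,\E N_s^\circ\le C\sqrt h\,\rho^{-1/8}\,s\,\E N_s^\circ ,
\]
where $N_s^\circ$ counts the early nonroot blocks in $\cB_s$. The sets $\cB_s$ are disjoint and the
early blocks have total weight at most $3$, so $\sum_ssN_s^\circ\le3$. Summing first over $s$ and
then over the powers of two $\rho$ proves \eqref{eq:goal}.
\end{proof}

%% ============================================================================
\section{Quenched amplification and the Kreiss theorem}\label{sec:main}
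%% ============================================================================

\subsection{From windows to densities}

Let $Q$ be a transient generator and $X$ its chain, with cemetery state $\partial$ and absorption
time $T$. Starting from $x$, the density of $T$ is $f_x(t)=-(e^{tQ}Q\one)_x$. Put $f_\partial=0$
and
\[
H=\max_x\sup_{t>0}t\,f_x(t)<\infty .
\]

\begin{lemma}[Regularity at scale $1/L$]\label{lem:regular}
If $\ell(Q)\le L$ and $0<\delta\le1/4$, then for every state $x$,
\[
\Big|f_x(1)-\frac1\delta\int_1^{1+\delta}f_x(t)\,\dd t\Big|\le8H\sqrt{L\delta}.
\]
\end{lemma}

\begin{proof}
Write $\Delta_r(y)=f_{X_r}(y)-f_{X_{r-}}(y)$. For $t\ge1$ the process $f_{X_r}(t-r)$,
$0\le r\le1/2$, is a martingale with values in $[0,2H]$. Hence
\begin{equation}\label{eq:qv}
\E_x\sum_{0<r\le1/2}\Delta_r(t-r)^2\le4H^2 .
\end{equation}
Erasing the loops of the trajectory between times $s$ and $s+\delta$ leaves at most $L$ of its
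jumps. For $t\ge1$ and $s\le1/4$, the Markov property and Cauchy--Schwarz therefore give
\[
\big(f_x(t+\delta)-f_x(t)\big)^2
=\Big(\E_x\big[f_{X_{s+\delta}}(t-s)-f_{X_s}(t-s)\big]\Big)^2
\le L\,\E_x\sum_{s<r\le s+\delta}\Delta_r(t-s)^2 .
\]
Integrate over $s\in[0,1/4]$ and $t\in[1,1+\delta]$. For a fixed jump time $r\le1/2$, the variable
$s$ ranges over a set of length at most $\delta$, and $t'=t-s+r$ lies in $[1,1+2\delta]$. Applying
\eqref{eq:qv} at $t'$ gives
\[
\frac14\int_1^{1+\delta}\big(f_x(t+\delta)-f_x(t)\big)^2\dd t\le8L\delta^2H^2 .
\]
Let $m_\delta$ be the average of $f_x$ over $[1,1+\delta]$. By Cauchy--Schwarz,
$|m_{2\delta}-m_\delta|\le3H\sqrt{L\delta}$. Sum this over $\delta/2,\delta/4,\dots$ and use the
continuity of $f_x$.
\end{proof}

\begin{theorem}[Absorption densities]\label{thm:density}
For every transient generator $Q$, every state $x$, and every $t>0$,
\[
t\,f_x(t)\le C\sqrt{\ell(Q)}.
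\]
\end{theorem}

\begin{proof}
Take $L=\ell(Q)$ and $\delta=1/(256L)$. Lemma~\ref{lem:regular}, Proposition~\ref{prop:cascade},
and Theorem~\ref{thm:window} give
\[
f_x(1)\le\tfrac12H+256L\,\Prob_x\big(1\le T\le1+L^{-1}\big)\le\tfrac12H+C\sqrt L .
\]
Replacing $Q$ by $tQ$ changes neither $H$ nor $L$, and turns the left side into $tf_x(t)$. Taking
the supremum yields $H\le H/2+C\sqrt L$.
\end{proof}

\begin{corollary}[Metzler semigroups]\label{cor:metzler}
For every Metzler matrix $A$ and every $t>0$,
\[
e^{tA}\le C\sqrt{\ell(A)}\int_0^\infty e^{-s}e^{stA}\,\dd s ,
\]
where entries on the right may be infinite.
\end{corollary}

\begin{proof}
By scaling take $t=1$. Fix $i,j$ such that the entry on the left is positive and the entry on the
right is finite. Restrict $A$ to the indices that lie on a walk from $j$ to $i$ in its graph. This
does not change $(e^{sA})_{ij}$, and now $(e^A)_{ix}>0$ and $(e^A)_{yj}>0$ for all $x,y$. The
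inequality
\[
(e^{(s+2)A})_{ij}\ge(e^A)_{ix}(e^{sA})_{xy}(e^A)_{yj}
\]
shows that every entry of $e^{s(A-\id)}$ is integrable. Thus $A-\id$ is invertible, and the vector
$v=(\id-A)^{-1}e_j$ has strictly positive entries $v_x=\int_0^\infty e^{-s}(e^{sA})_{xj}\,\dd s$.

The matrix $Q=\diag(v)^{-1}(A-\id)\diag(v)$ is a transient generator, with $-Q\one=e_j/v_j$. Its
absorption density from $i$ is $e^{-s}(e^{sA})_{ij}/v_i$. Apply Theorem~\ref{thm:density} at $s=1$.
\end{proof}

\subsection{The comparison under regime switching}

\begin{theorem}[Quenched versus annealed response]\label{thm:main}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:standing}, for all regimes
$z_1,\dots,z_k$ and all $t_1,\dots,t_k>0$,
\[
0\le\Res(t_1,\dots,t_k)\le\Big(\prod_{j=1}^kC\sqrt{\ell_{z_j}}\Big)\,\overline\Res(t_1,\dots,t_k).
\]
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:metzler} to each factor in Lemma~\ref{lem:lift}, using
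$2\ell_z+1\le3\ell_z$, and multiply the inequalities. By independence and Tonelli's theorem, the
product of the averaged factors is the average of the product. Its $V\times V$ block is at most
$\overline\Res(t_1,\dots,t_k)$. Let $m\to\infty$.
\end{proof}

\begin{remark}[Infinite networks]
For countable $V$, define $\Res$ as the increasing limit of the responses of finite induced
subnetworks; monotonicity follows from \eqref{eq:picard}. Since $C$ does not depend on $|V|$,
Theorem~\ref{thm:main} remains true for this minimal solution whenever the $\ell_{z_j}$ are finite.
\end{remark}

Now fix one regime and drop its index. Call a seminorm on matrices \emph{monotone} if
$0\le M\le M'$ implies $\norm M\le\norm{M'}$. Examples are the operator norms induced by $p$-norms,
and $M\mapsto\norm{Mu_0}_2$ for $u_0\ge0$.

\begin{corollary}[Dimension-free Kreiss theorem]\label{cor:kreiss}
Under Assumption~\ref{ass:standing}, suppose that $\widehat\Res(\xi)$ converges for all $\xi>0$.
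For a monotone seminorm put
\[
\Kr=\sup_{\xi>0}\ \xi\,\big\lVert(\xi\id-B-\widehat G(\xi))^{-1}\big\rVert .
\]
Then $\Kr\le\sup_{t\ge0}\norm{\Res(t)}\le C\sqrt\ell\,\Kr$.
\end{corollary}

\begin{proof}
Transforming \eqref{eq:master} gives $\widehat\Res(\xi)=(\xi\id-B-\widehat G(\xi))^{-1}$. The matrix
$\xi\widehat\Res(\xi)=\overline\Res(1/\xi)$ is an average of values of $\Res$, which gives the lower
bound. The upper bound is Theorem~\ref{thm:main} with $k=1$.
\end{proof}

\subsection{Burst laws and hitting times}

\begin{corollary}[Power-law envelopes of bursts]\label{cor:burst}
In the setting of Corollary~\ref{cor:kreiss}, let $u_0\ge0$, let the residence time $\tau$ be
exponential with rate $\lambda$, and put $\mathfrak B=\sup_{t\le\tau}\norm{u(t)}_2$. For $\kappa>0$
define
\[
\Kr_\kappa=\sup_{\xi>0}\ \xi\,\big\lVert\widehat\Res(\xi+\lambda/\kappa)\,u_0\big\rVert_2 .
\]
Then
\[
\Kr_\kappa^{\,\kappa}\le\sup_{b>0}b^\kappa\,\Prob(\mathfrak B>b)\le\big(C\sqrt\ell\,\Kr_\kappa\big)^\kappa .
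\]
\end{corollary}

\begin{proof}
Put $\sigma=\lambda/\kappa$ and $t_b=\inf\{t\ge0:\norm{u(t)}_2>b\}$, so that
$\Prob(\mathfrak B>b)=e^{-\lambda t_b}$. If $t_b$ is finite, then $\norm{u(t_b)}_2\ge b$.
Conversely, $b<\norm{u(t)}_2$ implies $t_b\le t$. Hence
\[
\sup_{b>0}b^\kappa\,\Prob(\mathfrak B>b)=\Big(\sup_{t\ge0}e^{-\sigma t}\norm{u(t)}_2\Big)^\kappa .
\]
The function $e^{-\sigma t}u(t)$ solves \eqref{eq:master} with coefficients $B-\sigma\id$ and
$e^{-\sigma t}G(t)$. These satisfy Assumption~\ref{ass:standing} and have the same graph. Apply
Corollary~\ref{cor:kreiss} with the seminorm $M\mapsto\norm{Mu_0}_2$.
\end{proof}

\begin{corollary}[Hitting times]\label{cor:hitting}
Consider a Markov chain on a countable set whose transition graph has no simple directed path with
more than $\ell$ vertices. Let $\tau$ be the hitting time of a state $y$ from a state $x\ne y$.
\begin{enumerate}[label=\textup{(\roman*)}]
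\item For a minimal continuous-time chain with finite exit rates, the possibly defective density of
$\tau$ is at most $C\sqrt\ell/t$.
\item For a discrete-time chain with all holding probabilities at least $1/2$, we have
$\Prob(\tau=t)\le C\sqrt\ell/t$ for every integer $t\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $Q$ be the rate matrix. The density is the increasing limit, over finite sets $U\ni x$ not
containing $y$, of $f^U(t)=\sum_{i\in U}(e^{tQ^U})_{xi}Q_{iy}$. By Corollary~\ref{cor:metzler},
$f^U(t)\le C\sqrt\ell\int_0^\infty f^U(st)\,\dd s\le C\sqrt\ell/t$.

(ii) Write the transition matrix as $(\id+P)/2$, and let $\tau'$ be the hitting time for $P$. Put
$p_\theta(j)=e^{-\theta}\theta^j/j!$. For $m=t-1\ge1$, Stirling's formula gives
\[
\binom mj2^{-m}=\frac{p_{m/2}(j)\,p_{m/2}(m-j)}{p_m(m)}\le C\,p_{m/2}(j).
\]
Therefore
\[
\Prob(\tau=t)=\frac12\sum_j\Prob(\tau'=j+1)\binom mj2^{-m}\le C\sum_j\Prob(\tau'=j+1)\,p_{m/2}(j).
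\]
The last sum is the hitting density at time $m/2$ for the rate matrix $P-\id$, so (i) applies. The
case $t=1$ is trivial.
\end{proof}

%% ============================================================================
\section{Sharpness on explicit networks}\label{sec:sharp}
%% ============================================================================

In this section $\norm\cdot$ is the Euclidean operator norm.

\subsection{Optimality on every graph}

The extremal examples use the shift matrix, which also appears in the experiments of \cite{HM}. Put
\[
c_\ell=\frac{\ell^\ell e^{1-\ell}}{(\ell-1)!}.
\]
Stirling's bounds give $c_\ell\ge\sqrt\ell$ and $c_\ell\sim e\sqrt{\ell/(2\pi)}$.

\begin{proposition}[The longest path is the right parameter]\label{prop:sharp}
Let $D$ be a finite directed graph with $\ell=\ell(D)\ge2$. In each statement below, the supremum
is over exponentially stable regimes that satisfy Assumption~\ref{ass:standing} and have
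interaction graph contained in $D$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The supremum of $\sup_t\norm{\Res(t)}/\Kr$ lies between $c_\ell$ and $C\sqrt\ell$.
\item If the reverse of every arc of $D$ is also an arc, then for $k$ residences the supremum of
$\norm{\Res(1,\dots,1)}/\norm{\overline\Res(1,\dots,1)}$ lies between $c_\ell^k$ and
$(C\sqrt\ell)^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Only the lower bounds remain. Label a longest path $1\to2\to\dots\to\ell$ and put
$K=\sum_{i<\ell}e_{i+1}e_i^\top$. Take $G=0$ and $B=-(\ell-1)\id+qK$ with $q>0$. Then
\[
e^B=\sum_{m<\ell}\frac{e^{1-\ell}}{m!}\,q^mK^m,\qquad
\xi(\xi\id-B)^{-1}=\sum_{m<\ell}\frac{\xi}{(\xi+\ell-1)^{m+1}}\,q^mK^m .
\]
The scalar coefficients in the second sum are bounded for $\xi>0$. The one with $m=\ell-1$ is
largest at $\xi=1$, where it equals $\ell^{-\ell}$. Letting $q\to\infty$ proves (i).

For (ii), alternate $B$ and $B^\top$. Both responses are polynomials in $q$ of degree $k(\ell-1)$.
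Their leading coefficients are multiples of the same nonzero alternating product of
$e_\ell e_1^\top$ and $e_1e_\ell^\top$, and the ratio of the two multiples is $c_\ell^k$.
\end{proof}

For $\ell=1$ the lower bound $1$ is trivial.

\subsection{Positivity and complete monotonicity are needed}

The following examples defeat even the complex Kreiss constant
$\Kr_{\mathbb C}=\sup_{\re\xi>0}(\re\xi)\norm{\widehat\Res(\xi)}$.

\begin{proposition}[Failure without either hypothesis]
The ratio $\sup_t\norm{\Res(t)}/\Kr_{\mathbb C}$ is unbounded in each of the following classes of
exponentially stable systems:
\begin{enumerate}[label=\textup{(\roman*)}]
\item four nodes, completely monotone kernels, and one negative off-diagonal entry in $B$;
\item two nodes, diagonal $B$, and a smooth nonnegative kernel.
\end{enumerate}
\end{proposition}

\begin{proof}
For $0<\varepsilon<1/2$, choose a smooth function $\phi_0$ supported in
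$[1-\varepsilon,1+\varepsilon]$, with $0\le\phi_0\le1=\phi_0(1)$. If
$\norm{\phi-\phi_0}_\infty\le\varepsilon$, then $\phi(1)\ge1-\varepsilon$ and
\[
(\re\xi)\,|\widehat\phi(\xi)|\le\varepsilon+2\varepsilon\sup_{x>0}xe^{-x/2}\le3\varepsilon .
\]
So it is enough to find such a $\phi$ and systems with $\Res(t)=q^2\phi(t)\,e_ie_1^\top+O(q)$,
uniformly in $t$ as $q\to\infty$.

(i) By the Weierstrass theorem, $(1+\dd/\dd t)^3\phi_0$ is uniformly within $\varepsilon$ of a
polynomial in $e^{-t}$ without constant term. Separate its coefficients by sign to write it as
$g_+-g_-$, with $g_\pm$ completely monotone. Take
\[
B=-\id+q\,e_4(e_2-e_3)^\top,\qquad G=q\,(g_+e_2+g_-e_3)\,e_1^\top .
\]
Then $\Res_{41}=q^2\phi$, where $\phi=(t^2e^{-t}/2)*(g_+-g_-)$ is within $\varepsilon$ of $\phi_0$.
All other entries are $O(q)$.

(ii) Take $B=-\eta\id$ and $G=q^2\eta^2\phi_0\,e_2e_1^\top$. Then $\Res_{21}=q^2\phi$ with
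$\phi=(\eta^2te^{-\eta t})*\phi_0$, which is within $\varepsilon$ of $\phi_0$ for large $\eta$. The
other entries are at most one.
\end{proof}

%% ============================================================================
\section{Discussion}\label{sec:discussion}
%% ============================================================================

For positive networks with completely monotone memory, the worst-case gap between peak and annealed
amplification is determined, up to an absolute constant, by the longest simple path. Feedback
cycles, additional nodes, and arbitrarily many memory time scales cannot produce a gap of larger
order than a single feedforward path already does. Bursts can thus be estimated from the real
resolvent together with any upper bound on $\ell$.

The results have three limitations. The constant produced by the proof is large, and we have not
determined the best one; in particular, we do not know whether $c_\ell$ is the exact factor for
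Metzler matrices on every graph. Corollary~\ref{cor:burst} identifies the smallest power-law
envelope of each exponent up to the stated factor, but does not assert that the burst law is a
power law. Finally, inhibitory couplings are excluded, and Section~\ref{sec:sharp} shows that a
Kreiss theorem allowing them needs further hypotheses.

\end{document}
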